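# The gain from inscribing two or many ellipsoids into a convex container

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-body design centering asks for $N$ non-overlapping variable bodies of maximal total volume in a fixed container. For ellipsoids of arbitrary shape in a convex container, the problem is convex if $N=1$ and in general non-convex otherwise. We ask how much volume the additional bodies can gain. It is shown that two ellipsoids always have less than $\sqrt2$ times the volume of the best single one, and that no smaller constant is valid in all dimensions. For $N\to\infty$ the best dimension-free constant is $(1+o(1))N/\sqrt{2e}$. This follows from a threshold: the number of non-overlapping ellipsoids having at least $\theta$ times the maximal volume is bounded, uniformly over all dimensions and convex containers, if and only if $\theta>1/\sqrt{2e}$. For fixed $N\ge3$ we give an explicit lower bound for the best constant, whose exact value remains open.

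**Keywords** Design centering · Inscribing · Semi-infinite optimization · John ellipsoid · Ellipsoid packing

**Mathematics Subject Classification** 90C34 · 52A40 · 52C17

## 1 Introduction

This paper deals with *multi-body design centering problems* whose designs are ellipsoids:

$$
\begin{aligned}
\mathrm{MBDC}_N:\quad \sup_{E_1,\dots,E_N}\ \sum_{j=1}^N \operatorname{Vol}(E_j)\quad\text{s.t.}\quad &E_j\subseteq C\ \text{ for all } j,\\
&\operatorname{int}E_i\cap\operatorname{int}E_j=\emptyset\ \text{ for all } i\ne j .
\end{aligned}
$$

Throughout, the *container* $C\subseteq\mathbb R^n$ is compact and convex with non-empty interior. Each *design* has the form

$$
E(a,S):=\{y\in\mathbb R^n \mid (y-a)^\top S^{-1}(y-a)\le1\},
$$

where the center $a$ and the positive definite matrix $S$ are the decision variables. Designs with pairwise disjoint interiors are called *non-overlapping*. We denote the optimal value by $V_N(C)$.

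Design centering is a standard application of general semi-infinite optimization (see Stein 2006). Problems with several designs occur in gemstone cutting (Küfer et al. 2015). Schwientek et al. (2020, Sect. 5.3) model the non-overlapping condition by a separating hyperplane. They apply their transformation-based discretization method to an instance with two designs, one of which is an ellipse of variable shape. Such problems are non-convex, and a local solver does not reveal how much volume has been missed.

For one ellipsoid in a convex container the situation is much better. The solution is the *John ellipsoid* of $C$ (John 1948). For a polytope given by inequalities it can be approximated in polynomial time (Khachiyan and Todd 1993). Hence it is natural to ask how much can be gained by passing from the easy problem to the hard one. We measure this by

$$
\Gamma_N:=\sup_{n\ge1}\ \sup_{C\subseteq\mathbb R^n}\ \frac{V_N(C)}{V_1(C)} .
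$$

Clearly $\Gamma_N\le N$. For other designs this trivial bound can be attained: consider $N$ balls in a long box, or two triangles of arbitrary shape in a square. For ellipsoids we prove

$$
\Gamma_2=\sqrt2,\qquad \lim_{N\to\infty}\frac{\Gamma_N}{N}=\theta^*:=\frac1{\sqrt{2e}}=0.4288\ldots \tag{1}
$$

The number $\theta^*$ is also a threshold for non-overlapping ellipsoids of volume at least $\theta V_1(C)$. For $\theta>\theta^*$ their number is bounded in terms of $\theta$ alone. For $\theta=\theta^*$ there is no bound independent of the dimension. For $\theta<\theta^*$, simplices of large odd dimension contain exponentially many of them.

The closest earlier results concern cuts through the center of the John ellipsoid. Khachiyan (1990) showed that such a cut multiplies $V_1$ by at most $0.844\ldots$ and conjectured that the optimal dimension-free factor is $\sqrt e/2=0.824\ldots$ This has recently been proved and refined (see Zhou 2026 and the earlier joint work referred to there). At most one design contains the center in its interior, so it follows that

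$$
\Gamma_N\le1+(N-1)\frac{\sqrt e}{2}.
$$

This gives the upper bounds $1.825$ and $0.825$ for the two quantities in (1). To reach the true values one has to use the position of the designs relative to each other.

Ellipsoid packings in particular containers have been studied exactly (Gensane and Honvault 2014) and numerically (Uhler and Wright 2013). We also recall questions of W. Kuperberg on pairs of ellipsoids in containers such as the cube. We are not aware of an earlier determination of either constant in (1).

Sect. 2 provides volume estimates for one design. The upper bounds for two and for many designs are proved in Sects. 3 and 4. In Sect. 5 we construct matching examples in simplices. Sect. 6 lists the questions which remain open.

## 2 Volume estimates for a single design

We write $B$ for the Euclidean unit ball and $\preceq$ for the semidefinite order. The ellipsoid $E(a,S)$ has volume $\sqrt{\det S}\,\operatorname{Vol}(B)$ and support function $u\mapsto u^\top a+\sqrt{u^\top Su}$. Ratios of volumes are affinely invariant, so we may normalize the container.

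**Lemma 1** *Let $B$ have maximal volume among the ellipsoids in $C$ with center $0$. Then there are finitely many unit vectors $u_i$ and weights $c_i>0$ with*

$$
u_i^\top y\le1\ \text{ for all } y\in C,\qquad \sum_i c_iu_iu_i^\top=I . \tag{2}
$$

*If $B$ is the John ellipsoid of $C$, they can be chosen such that, in addition,*

$$
\sum_i c_iu_i=0. \tag{3}
$$

*Proof* The second statement is John's theorem, in which the $u_i$ are common boundary points of $B$ and $C$ (John 1948; Ball 1992). For the first, apply that theorem to $C\cap(-C)$, whose John ellipsoid is $B$. After changes of sign, all $u_i$ lie on the boundary of $C$. A hyperplane supporting $C$ at $u_i$ also supports $B$, so it is $\{y\mid u_i^\top y=1\}$. □

For the rest of this section we fix a system satisfying (2) and a design $E(a,S)\subseteq C$. Note that $\sum_ic_i=n$. We put

$$
d_i:=1-u_i^\top a\ \ge\ \sqrt{u_i^\top Su_i}>0,\qquad H:=\sum_i c_id_i^{-2}u_iu_i^\top .
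$$

Thus $H$ is the Hessian at $a$ of a weighted logarithmic barrier. Let $\tau$ be the smallest eigenvalue of $H^{1/2}SH^{1/2}$. For $f:(0,\infty)\to\mathbb R$ let

$$
G(f):=f(H)-\sum_i c_if(d_i^{-2})\,u_iu_i^\top .
$$

Finally, let $\psi(s):=s-1-\ln s\ge0$.

We use two facts from matrix analysis.

- If a real function on $(0,\infty)$ has an analytic continuation mapping the upper half-plane into itself, then it is operator monotone and operator concave (Löwner's theory, see Bhatia 1997, Chap. V). Examples are $\ln h$ and $h/(h+\tau)$.
- If $f$ is operator concave, $X_i\succ0$ and $\sum_i A_i^\top A_i=I$, then $f(\sum_i A_i^\top X_iA_i)\succeq\sum_i A_i^\top f(X_i)A_i$ (Hansen and Pedersen 2003).

**Lemma 2**

(i) *If $f$ is concave, then $\operatorname{tr}G(f)\ge0$.*

(ii) *If $f$ is operator concave, then $G(f)\succeq0$.*

(iii) *We have $\tau\le1$, $S\succeq\tau H^{-1}$ and $-\ln\det S\ge\psi(\tau)+\ln\det H$.*

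*Proof* (i) For a unit eigenvector $v$ of $H$, the numbers $c_i(u_i^\top v)^2$ sum to one. Jensen's inequality gives $v^\top G(f)v\ge0$. Sum over an orthonormal eigenbasis.

(ii) Take $A_i=\sqrt{c_i}\,u_iu_i^\top$ and $X_i=d_i^{-2}I$.

(iii) The matrix $R=H^{1/2}SH^{1/2}$ satisfies $R\succeq\tau I$ and $\operatorname{tr}R=\sum_ic_id_i^{-2}u_i^\top Su_i\le n$. This gives the first two claims. The third follows from $\psi(\tau)\le\operatorname{tr}\psi(R)\le-\ln\det R$. □

For $f=\ln$, part (i) is the determinant inequality behind the geometric Brascamp–Lieb inequality of Ball (1989). It yields $\ln\det S\le2\sum_ic_i\ln d_i$. Because designs are separated by hyperplanes, we need a refinement which involves the width in a given direction. For $s\ge0$ define

$$
\phi(s):=\min_{\rho>0}\ \{\psi(\rho^2)+2s\rho\}. \tag{4}
$$

The minimizer is the positive solution of $\rho^2+s\rho=1$, and with this $\rho$

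$$
\phi(s)=1-\rho^2-2\ln\rho,\qquad \phi'(s)=2\rho,\qquad \phi''(s)=\frac{s}{\sqrt{s^2+4}}-1. \tag{5}
$$

In particular, $\phi(0)=0$, the function $\phi$ is increasing and concave, and $\phi''$ is concave.

**Lemma 3** *For every unit vector $\eta$ and every $b>0$,*

$$
-\ln\det S\ \ge\ -2\sum_ic_i\ln d_i-2b\sqrt{\eta^\top S\eta}+\sum_ic_i(u_i^\top\eta)^2\phi(bd_i).
$$

*Proof* By (5),

$$
F(h):=\ln h+\phi(b/\sqrt h)=2\ln\omega+\frac b\omega,\qquad\text{where }\ \omega=\frac{b+\sqrt{b^2+4h}}2 .
$$

If $\operatorname{Im}h>0$, then $\vartheta:=\arg\omega\in(0,\pi/2)$ and $|\omega|>b/2$. Hence $\operatorname{Im}F(h)=2\vartheta-b\sin\vartheta/|\omega|>0$, and $F$ is operator concave.

Lemma 2(iii) gives $\sqrt{\eta^\top S\eta}\ge\sqrt\tau\,\|H^{-1/2}\eta\|\ge\sqrt\tau\,\eta^\top H^{-1/2}\eta$. By (4) we have $\psi(\tau)I+2b\sqrt\tau H^{-1/2}\succeq\phi(bH^{-1/2})$. Therefore

$$
\begin{aligned}
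-\ln\det S+2b\sqrt{\eta^\top S\eta}&\ \ge\ \ln\det H+\eta^\top\phi(bH^{-1/2})\eta\\
&\ =\ \operatorname{tr}\big[(I-\eta\eta^\top)\ln H\big]+\eta^\top F(H)\eta .
\end{aligned}
$$

Applying Lemma 2(ii) to $\ln$ in the first term and to $F$ in the second proves the claim. □

## 3 Inscribing two designs

We first bound a weighted geometric mean of the two volumes and then choose the weights. Let

$$
\lambda_1,\lambda_2\in[0.36,\,0.64],\qquad\lambda_1+\lambda_2=1, \tag{6}
$$

and put

$$
p:=\lambda_1\lambda_2,\qquad \beta:=\frac{3}{\sqrt{2(1+\lambda_1)(1+\lambda_2)}}\ge\sqrt2,\qquad \rho_j:=\frac{\beta(1+\lambda_j)}3 .
$$

Then $\rho_1^2+\beta\lambda_2\rho_1=1=\rho_2^2+\beta\lambda_1\rho_2$. So $\rho_1$ and $\rho_2$ are the minimizers in (4) for $s=\beta\lambda_2$ and $s=\beta\lambda_1$, respectively. Moreover,

$$
\rho_1+\rho_2=\beta,\qquad\sum_j\lambda_j(1-\rho_j^2)=p\beta^2,\qquad
\rho_1^{\lambda_1}\rho_2^{\lambda_2}=\frac1{\sqrt2}\Big(\frac{1+\lambda_1}{1+\lambda_2}\Big)^{(\lambda_1-\lambda_2)/2}. \tag{7}
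$$

On the interval $J:=[-1/\lambda_2,1/\lambda_1]$ we consider the functions

$$
\begin{aligned}
q(\delta)&:=\int_0^12t(1+\lambda_2t\delta)(1-\lambda_1t\delta)\,dt=1-\tfrac23(\lambda_1-\lambda_2)\delta-\tfrac12p\delta^2>0,\\
\Psi(\delta)&:=\lambda_1\phi\big(\beta\lambda_2(1+\lambda_2\delta)\big)+\lambda_2\phi\big(\beta\lambda_1(1-\lambda_1\delta)\big)-p\beta^2q(\delta).
\end{aligned}
$$

**Lemma 4** *Under (6), $\Psi(\delta)\ge\Psi(0)=-2\ln(\rho_1^{\lambda_1}\rho_2^{\lambda_2})$ for all $\delta\in J$.*

*Proof* The value of $\Psi(0)$ follows from (5) and (7).

*Reduction to an endpoint:* By (5),

$$
\Psi'(0)=2p\beta(\lambda_2\rho_1-\lambda_1\rho_2)+\tfrac23p\beta^2(\lambda_1-\lambda_2)=0 .
$$

Hence $\Psi(\delta)-\Psi(0)=\delta^2\int_0^1(1-t)\Psi''(t\delta)\,dt$. The integral is concave in $\delta$, since $\phi''$ is concave. It therefore suffices to prove the inequality at the endpoints of $J$. Exchanging $\lambda_1$ and $\lambda_2$ turns $\Psi(\delta)$ into $\Psi(-\delta)$, so we only need to treat $\delta=1/\lambda_1$.

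*The endpoint:* Write $l=\lambda_2$. We have $p\beta^2q(1/\lambda_1)=3l/(4(1+l))$. Since $\beta\ge\sqrt2$, it is enough to show $P\ge Q$ on $[0.36,0.64]$, where

$$
P(l):=(1-l)\,\phi\Big(\frac{\sqrt2\,l}{1-l}\Big),\qquad Q(l):=\frac{3l}{4(1+l)}+\ln2-(1-2l)\ln\frac{2-l}{1+l}.
$$

The function $P$ is concave, being a perspective of $\phi$. The function $Q$ is concave because $x\ln\frac{3+x}{3-x}$ is convex in $x=1-2l$. The explicit formulas give

$$
P(0.36)>0.841,\quad P(0.5)>1.02,\quad P(0.64)>1.07,\quad Q(0.36)<0.840,\quad Q'(0.36)<1.16 .
$$

On $[0.36,0.5]$ the affine function $0.840+1.16(l-0.36)$ lies above $Q$. It lies below $P$ at both ends, and thus on the whole interval. On $[0.5,0.64]$ we have $Q<0.3+\ln2<1<P$. □

**Theorem 1** *Let $E_1,E_2\subseteq C$ be non-overlapping ellipsoids and let the weights satisfy (6). Then*

$$
\operatorname{Vol}(E_1)^{\lambda_1}\operatorname{Vol}(E_2)^{\lambda_2}<\frac1{\sqrt2}\Big(\frac{1+\lambda_1}{1+\lambda_2}\Big)^{(\lambda_1-\lambda_2)/2}V_1(C).
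$$

*Proof* *Normalization:* Let $E_j=E(a_j,S_j)$. After an affine map we may assume that $\lambda_1a_1+\lambda_2a_2=0$ and that $B$ is the largest ellipsoid in $C$ with center $0$. In particular, $\operatorname{Vol}(B)\le V_1(C)$. Choose $u_i,c_i$ as in (2) and put $\delta_i:=u_i^\top(a_2-a_1)$. The numbers $d_i$ of Sect. 2 are $1+\lambda_2\delta_i$ for $E_1$ and $1-\lambda_1\delta_i$ for $E_2$. They are positive, so $\delta_i\in\operatorname{int}J$.

*Separation:* Let $\eta$ be the unit normal of a separating hyperplane, pointing towards $E_2$, and let $\zeta_i:=u_i^\top\eta$. Then

$$
\sqrt{\eta^\top S_1\eta}+\sqrt{\eta^\top S_2\eta}\le\eta^\top(a_2-a_1)=\sum_ic_i\delta_i\zeta_i .
$$

We apply Lemma 3 to $E_1$ with $b=\beta\lambda_2$ and to $E_2$ with $b=\beta\lambda_1$. Adding the results with weights $\lambda_1,\lambda_2$ gives

$$
-\sum_j\lambda_j\ln\det S_j\ \ge\ \sum_ic_i\big[L(\delta_i)-2p\beta\delta_i\zeta_i+p\beta^2q(\delta_i)\zeta_i^2\big]+\sum_ic_i\zeta_i^2\,\Psi(\delta_i), \tag{8}
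$$

where $L(\delta):=-2\lambda_1\ln(1+\lambda_2\delta)-2\lambda_2\ln(1-\lambda_1\delta)$.

*Estimating the two sums:* Jensen's inequality for the probability measure $2t\,dt$ yields

$$
L(\delta)=p\delta^2\int_0^1\frac{2t\,dt}{(1+\lambda_2t\delta)(1-\lambda_1t\delta)}\ \ge\ \frac{p\delta^2}{q(\delta)},
$$

with strict inequality for $\delta\neq0$. Hence the $i$-th bracket in (8) is at least $p\,(\delta_i-\beta q(\delta_i)\zeta_i)^2/q(\delta_i)$. As $a_1\ne a_2$, some $\delta_i$ is non-zero, and the first sum is positive. The second sum is at least $\Psi(0)$ by Lemma 4, because $\sum_ic_i\zeta_i^2=1$. Thus $\prod_j(\det S_j)^{\lambda_j/2}<\rho_1^{\lambda_1}\rho_2^{\lambda_2}$, and (7) completes the proof. □

The range (6) is wide enough to bound the total volume of every pair.

**Theorem 2** *Any two non-overlapping ellipsoids $E_1,E_2\subseteq C$ satisfy*

$$
\operatorname{Vol}(E_1)+\operatorname{Vol}(E_2)<\sqrt2\;V_1(C).
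$$

*Proof* Write $\operatorname{Vol}(E_1)=sWV_1(C)$ and $\operatorname{Vol}(E_2)=(1-s)WV_1(C)$, where we may assume $s\ge1/2$. We have to show $W<\sqrt2$.

Let $s\le0.64$. The function $\chi(l):=(l-\frac12)\ln(1+l)-l\ln l$ is concave on $(0,1)$, since $\chi''(l)=(l-2)/(2l(1+l)^2)$. Theorem 1 with $\lambda_1=s$ gives

$$
\ln W<-\tfrac12\ln2+\chi(s)+\chi(1-s)\le-\tfrac12\ln2+2\chi(\tfrac12)=\tfrac12\ln2 .
$$

Let $0.64<s\le1/\sqrt2$. On this interval $s^{0.64}(1-s)^{0.36}$ decreases, so it is at least $(\sqrt2-1)^{0.36}/\sqrt2$. Theorem 1 with $\lambda_1=0.64$ gives

$$
\ln W<0.14\ln\tfrac{41}{34}+0.36\ln(1+\sqrt2)<0.344<\tfrac12\ln2 .
$$

Finally, if $s>1/\sqrt2$, the claim follows from $sW\le1$. □

**Remark 1** Let $C$ be described by convex inequalities. Parametrize one ellipsoid by the transformation $t((a,A),z)=a+Az$ with $z\in B$ and $A\succeq0$, and maximize $(\det A)^{1/n}$. Every discretization of $B$ gives a relaxation, which is convex by Schwientek et al. (2020, Lemma 7). By Theorem 2, $\sqrt2$ times its optimal volume is a global upper bound for $\mathrm{MBDC}_2$.

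## 4 Inscribing many designs

Applying Theorem 2 to all pairs only gives $\Gamma_N\le N/\sqrt2$ for $N\ge2$. To obtain the correct growth, we assume in this section that $B$ is the John ellipsoid of $C$. We measure the displacement of a design by

$$
\kappa(a,S):=a^\top(I+S)^{-1}a .
$$

We show first that designs of volume greater than $\theta^*\operatorname{Vol}(B)$ have $\kappa<1$. Then we show that many such designs, with $\kappa$ bounded away from $1$, must overlap.

Put $\Lambda:=\ln(2e)=1.693\ldots$ The first step needs an elementary inequality.

**Lemma 5** *Let $m>0$ and $\tau\in(0,1]$ with $\gamma:=\Lambda-\psi(\tau)>0$, and let $k:=\min\{\gamma m,\,27/8\}$. Then for $0<d\le1+\sqrt m$,*

$$
T:=\psi(\tau)+\frac{3m}{2d+1}+k\Big(\frac1m-\frac1{1+\tau d^2}\Big)\ \ge\ \Lambda .
$$

*Proof* With $v=(2d+1)/3$ we have $1+d^2/v=2v+(v-1)^2/(4v)\ge2v$. Minimizing over $s$ therefore shows

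$$
\psi(s)+\frac{3(1+sd^2)}{2d+1}\ \ge\ \ln\Big(1+\frac{d^2}v\Big)+\frac1v\ \ge\ \ln(2v)+\frac1v\ \ge\ \Lambda\qquad\text{for all }s>0. \tag{9}
$$

Put $w:=1+\tau d^2$. Taking $s=\tau$ in (9), we obtain $T-\Lambda\ge(\gamma m-k)(1/w-1/m)$. This proves the claim unless

$$
k=27/8<\gamma m\quad\text{and}\quad w>m ,
$$

which we assume from now on. In particular, $m>27/(8\Lambda)>1.96$.

*Case $d^2\le8$:* Let $T(s)$ denote the expression $T$ with $\tau$ replaced by $s$ and with $k=27/8$ fixed. Put $s_0:=(m-1)/d^2\in(0,\tau)$. By (9), $T(s_0)\ge\Lambda$. It suffices to show $T'(s)\ge0$ for $s\ge s_0$. With $r=sd^2\ge m-1$, this is equivalent to

$$
8\,(1-r/d^2)(1+r)^2\le27r. \tag{10}
$$

For $r\ge2$, (10) follows from $d^2\le8$ and $27r-(8-r)(1+r)^2=(r-2)^3$.

For $r<2$, put $x:=\sqrt{1+r}\in[1.4,1.8]$. Then $d\le1+x$, and hence $1-r/d^2\le2/(1+x)$. So (10) follows from $16x^4-27(x^2-1)(1+x)\le0$. This holds because the polynomial is convex on $[1.4,1.8]$ and negative at both ends.

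*Case $d^2>8$:* All three terms of $T$ are non-negative. The second is at least $3(d-1)^2/(2d+1)$, which is increasing in $d$. This exceeds $3/2$, and for $d\ge3$ it is at least $12/7>\Lambda$. If $\tau\le1/2$, then $\psi(\tau)\ge\ln2-1/2$, and again $T\ge\Lambda$. In the remaining situation we have $d<3$ and $w>5$, so

$$
T\ge\frac{3m}7+\frac{27}{8m}-\frac{27}{40}\ge\frac9{\sqrt{14}}-\frac{27}{40}>1.7>\Lambda .\qquad\square
$$

**Lemma 6** *Let $B$ be the John ellipsoid of $C$ and let $E(a,S)\subseteq C$. Then*

$$
\det S\le(2e)^{-\min\{\kappa(a,S),\,1\}} .
$$

*Proof* Choose $u_i,c_i$ satisfying (2) and (3), and use the notation of Sect. 2. The claim is clear if $a=0$. It follows from Lemma 2 if $\psi(\tau)\ge\Lambda$, since (3) gives $\sum_ic_i(d_i-1)=0$ and thus

$$
\ln\det H=2\sum_ic_i\psi(d_i)+\operatorname{tr}G(\ln)\ge0 .
$$

Otherwise, put $m:=\|a\|^2>0$ and take $k$ from Lemma 5. The numbers $\nu_i:=c_i(d_i-1)^2/m$ sum to one, and $d_i\le1+\sqrt m$. Jensen's inequality gives

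$$
2\psi(d)=(d-1)^2\int_0^1\frac{2t\,dt}{1+t(d-1)}\ge\frac{3(d-1)^2}{2d+1},
\qquad\text{so}\qquad 2\sum_ic_i\psi(d_i)\ge\sum_i\nu_i\frac{3m}{2d_i+1}.
$$

Next we bound $\operatorname{tr}G(\ln)$ from below. The function $f(h):=h/(h+\tau)$ is operator concave. The function $\ln-kf$ is concave, because $(h+\tau)^3\ge\frac{27}4\tau h^2\ge2k\tau h^2$. Furthermore, $S\succeq\tau H^{-1}$ implies $(I+S)^{-1}\preceq f(H)$. By Lemma 2(i) and (ii), with $\kappa=\kappa(a,S)$,

$$
\operatorname{tr}G(\ln)\ \ge\ k\operatorname{tr}G(f)\ \ge\ \frac km\,a^\top G(f)a\ \ge\ k\Big(\frac\kappa m-\sum_i\frac{\nu_i}{1+\tau d_i^2}\Big).
$$

We insert both estimates into Lemma 2(iii) and apply Lemma 5 to each $d_i$. The result is

$$
-\ln\det S\ge\Lambda-\frac km(1-\kappa).
$$

The claim follows from $0\le k/m\le\Lambda$. □

For the second step we extract a subfamily with almost constant inner products. This use of Ramsey's theorem is familiar from the spreading models of Brunel and Sucheston (1974).

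**Theorem 3** *For every $\theta\in(\theta^*,1]$ there is a number $K(\theta)$ such that no convex container $C$, of any dimension, contains more than $K(\theta)$ non-overlapping ellipsoids of volume at least $\theta V_1(C)$.*

*Proof* Let $B$ be the John ellipsoid of $C$, and consider designs $E(a_j,S_j)\subseteq C$ with $\det S_j\ge\theta^2$.

*Uniform bounds:* By Lemma 6,

$$
\kappa_j:=\kappa(a_j,S_j)\le1-\varepsilon,\qquad\text{where }\ \varepsilon:=1+2\ln\theta/\Lambda>0 .
$$

By (2) and (3), $\operatorname{tr}S_j^{1/2}=\sum_ic_iu_i^\top S_j^{1/2}u_i\le\sum_ic_i(1-u_i^\top a_j)=n$. Hence $\operatorname{tr}\psi(S_j^{1/2})\le-\ln\theta<1$. On the compact interval $\{s\mid\psi(s)\le1\}$ we have $(s^{-2}-1)^2\le R^2\psi(s)$ with an absolute constant $R$. So the matrices $X_j:=S_j^{-1}-I$ satisfy $\operatorname{tr}X_j^2\le R^2$.

*Choice of a subfamily:* Put $w_j:=(I+S_j)^{-1}a_j$. Then

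$$
a_j=w_j+S_jw_j,\qquad\kappa_j=\|w_j\|^2+w_j^\top S_jw_j,
$$

and in particular $\|w_j\|<1$. Fix an integer $M\ge2$ with

$$
\frac{22}M+R\sqrt{\frac{18}{M-1}}<\varepsilon. \tag{11}
$$

Divide $[-1,1]$ into intervals of length $1/M$. Suppose that the number of designs exceeds a suitable bound depending only on $M$. Then the pigeonhole principle and Ramsey's theorem give $M$ designs, numbered $1,\dots,M$, and numbers $s_0,s_1\in[-1,1]$ with

$$
|w_i^\top w_j-s_0|\le1/M\quad(i\ne j),\qquad\big|\|w_j\|^2-s_1\big|\le1/M .
$$

The Gram matrix of these vectors is $s_0\mathbf 1\mathbf 1^\top+Y$, where each row of the symmetric matrix $Y$ has absolute sum at most $3$. For their mean $\bar w$, the numbers $w_j^\top\bar w$ and $\|\bar w\|^2$ thus differ from $s_0$ by at most $3/M$. In particular, $s_0\ge-3/M$.

The vectors $v_i:=w_i-\bar w$ have Gram matrix $\Pi Y\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Therefore

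$$
\sum_{i=1}^Mv_iv_i^\top\preceq3I. \tag{12}
$$

Moreover, for $i\ne j$,

$$
\begin{aligned}
\|v_i\|^2-2v_i^\top w_j-\|w_j\|^2&=\|w_i\|^2-\|w_j\|^2+2(w_j-w_i)^\top\bar w+\|\bar w\|^2-2w_i^\top w_j\\
&\le\frac{19}M-s_0\le\frac{22}M .
\end{aligned}\tag{13}
$$

*Construction of a common point:* By (12), $\sum_i\|X_jv_i\|^2\le3R^2$ for each $j$. Averaging over pairs, we find $i\neq j$ with

$$
\|X_jv_i\|^2+\|X_iv_j\|^2\le\frac{6R^2}{M-1}.
$$

Let $y:=w_i+w_j-\bar w$. Then $y-a_j=v_i-S_jw_j$, and so

$$
(y-a_j)^\top S_j^{-1}(y-a_j)=\kappa_j+\big(\|v_i\|^2-2v_i^\top w_j-\|w_j\|^2\big)+v_i^\top X_jv_i .
$$

Since $\|v_i\|^2\le3$, this is less than $1$ by (11) and (13). The same holds with $i$ and $j$ exchanged. Hence $y$ is an interior point of two designs. □

## 5 Examples and sharpness

A considerable gain already occurs in three dimensions.

**Example 1** Consider the tetrahedron $C=\{y\in\mathbb R^3\mid |y_2|\le1-y_1,\ |y_3|\le1+y_1\}$. Its John ellipsoid is $E(0,\operatorname{diag}(\frac13,\frac23,\frac23))$. For $c=\pm1/\sqrt8$, the two ellipsoids

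$$
E\big((c,0,0)^\top,\operatorname{diag}(c^2,1-2c,1+2c)\big)
$$

lie in $C$ and are separated by the plane $y_1=0$. Thus $V_2(C)/V_1(C)\ge3\sqrt3/4=1.299\ldots$

In this example a one-dimensional configuration is extended by directions in which one design grows while the other shrinks. We now carry this out in general.

### 5.1 Lifting designs into a simplex

Fix $k\ge1$ and let $M=2^km$ with an integer $m\ge2$. In the hyperplane $\mathbf 1^\perp\subseteq\mathbb R^M$ consider the regular simplex

$$
\Delta_M:=\{y\in\mathbf 1^\perp\mid y_i\ge-\sqrt{1-1/M}\ \text{ for all } i\}.
$$

Its John ellipsoid is the unit ball of $\mathbf 1^\perp$.

Split the coordinates into blocks of size $m$, indexed by $\sigma\in\{-1,1\}^k$. Let $U\in\mathbb R^{M\times k}$ have the rows $\sigma^\top/\sqrt M$ in block $\sigma$. Then $U^\top U=I$ and $U^\top\mathbf 1=0$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\Pi_\sigma$ be the one onto the vectors which are supported in block $\sigma$ and have sum zero.

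We lift an ellipsoid $E=E(a,S)\subseteq\mathbb R^k$ to the ellipsoid $\hat E\subseteq\mathbf 1^\perp$ with center $Ua$ and matrix

$$
\hat S:=\Pi+U(S-I)U^\top+\sum_\sigma s_\sigma\Pi_\sigma,\qquad
s_\sigma:=\frac{2\sqrt{M-1}\,\sigma^\top a+(\sigma^\top a)^2-\sigma^\top(S-I)\sigma}{2^k(m-1)} . \tag{14}
$$

**Lemma 7** *For all large $m$ the ellipsoid $\hat E$ is well defined and contained in $\Delta_M$. Non-overlapping ellipsoids have non-overlapping lifts, and*

$$
\lim_{m\to\infty}\frac{\operatorname{Vol}(\hat E)}{V_1(\Delta_M)}=\sqrt{\det S}\ \exp\Big(\frac{k-\operatorname{tr}S-\|a\|^2}2\Big). \tag{15}
$$

*Proof* The ranges of $U$ and of the $\Pi_\sigma$ are mutually orthogonal, and $s_\sigma=O(m^{-1/2})$. So for large $m$ the matrix $\hat S$ is positive definite on $\mathbf 1^\perp$, where its determinant is $\det S\cdot\prod_\sigma(1+s_\sigma)^{m-1}$.

For $i$ in block $\sigma$,

$$
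\hat S_{ii}=1-\frac1M+\frac{\sigma^\top(S-I)\sigma}M+s_\sigma\Big(1-\frac1m\Big)=\Big(\sqrt{1-1/M}+(Ua)_i\Big)^2 .
$$

The expression inside the square is positive for large $m$, and hence $\hat E\subseteq\Delta_M$.

Since $U^\top\hat SU=S$, the open map $U^\top:\mathbf 1^\perp\to\mathbb R^k$ sends $\hat E$ onto $E$. This proves the statement on overlaps.

Finally,

$$
(m-1)\sum_\sigma s_\sigma=\|a\|^2-\operatorname{tr}S+k,\qquad(m-1)\sum_\sigma s_\sigma^2\to4\|a\|^2,\qquad(m-1)\sum_\sigma|s_\sigma|^3\to0 .
$$

Expanding $\ln(1+s_\sigma)$ gives (15). □

### 5.2 Matching lower bounds

**Theorem 4**

(i) *For all weights satisfying (6), the constant in Theorem 1 is the smallest one valid in all dimensions.*

(ii) *For $N\ge2$ there is a sequence of simplices $\Delta$, each containing $N$ non-overlapping ellipsoids whose volumes, divided by $V_1(\Delta)$, all tend to*

$$
\theta_N:=\frac1{\sqrt2}\Big(\frac N{N+1}\Big)^{(N-2)/2}>\theta^* .
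$$

(iii) *For $0<\theta<\theta^*$ there is $c>0$ such that every simplex $\Delta$ of sufficiently large odd dimension $n$ contains at least $e^{cn}$ non-overlapping ellipsoids of volume at least $\theta V_1(\Delta)$.*

*Proof* (i) Take $k=1$, $a_1=-\beta\lambda_2$, $a_2=\beta\lambda_1$ and $S_j=\rho_j^2$. By (7) the two intervals do not overlap, and $\sum_j\lambda_j(1-S_j-a_j^2)=0$. By (15), the weighted geometric mean of the relative volumes of their lifts tends to $\rho_1^{\lambda_1}\rho_2^{\lambda_2}$.

(ii) Take $k=N-1$. Let $a_1,\dots,a_N$ be the vertices of a regular simplex with center $0$, and let

$$
\|a_j\|^2=\frac{3(N-1)}{2(N+1)},\qquad S_j:=\frac N{N+1}I-\frac13a_ja_j^\top .
$$

For $i\neq j$ and $\eta=(a_j-a_i)/\|a_j-a_i\|$ we have $\eta^\top a_i=-\eta^\top a_j$ and

$$
(\eta^\top a_j)^2=\frac{3N}{4(N+1)}=\eta^\top S_j\eta=\eta^\top S_i\eta .
$$

So the hyperplane $\eta^\perp$ separates the two designs. The matrix $S_j$ has the eigenvalue $1/2$ once and the eigenvalue $N/(N+1)$ with multiplicity $N-2$. Also, $\operatorname{tr}S_j+\|a_j\|^2=k$. Thus the limit in (15) is $\theta_N$. The inequality $\theta_N>\theta^*$ follows from $(1+1/N)^N<e$.

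(iii) Choose $\alpha>\sqrt{3/2}$ with $2^{-1/2}e^{1/4-\alpha^2/2}>\theta$, and then $t\in(0,1)$ with $(\alpha^2+\frac12)(1-t)>2$. Take $k=1$ and $M=2m=n+1$. For large $m$, the lift of $E(\alpha,\frac12)$ has volume at least $\theta V_1(\Delta_M)$.

Permuting coordinates, we obtain for each $\xi\in\{-1,1\}^m$ a congruent ellipsoid in $\Delta_M$ with center $\alpha z_\xi$, where $z_\xi:=(\xi,-\xi)/\sqrt M$. By (14), its matrix differs from $\Pi-\frac12z_\xi z_\xi^\top$ by $O(m^{-1/2})$ in the spectral norm, uniformly in $\xi$.

Suppose $\xi^\top\xi'\le tm$, and let $\eta$ be the unit vector in direction $z_\xi-z_{\xi'}$. Then $\eta^\top z_{\xi'}=-\eta^\top z_\xi$ and $g:=(\eta^\top z_\xi)^2\ge(1-t)/2$. The hyperplane $\eta^\perp$ separates the two ellipsoids as soon as $\alpha^2g\ge1-g/2+O(m^{-1/2})$. By the choice of $t$, this holds for large $m$.

By Hoeffding's inequality, each $\xi$ violates $\xi^\top\xi'\le tm$ for at most a fraction $e^{-t^2m/2}$ of all $\xi'$. Greedy selection, as in the Gilbert–Varshamov bound, yields at least $e^{t^2m/2}$ non-overlapping ellipsoids. All simplices of dimension $n$ are affinely equivalent, so the proof is complete. □

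We can now deduce the results announced in the introduction.

**Corollary 1** *We have $\Gamma_2=\sqrt2$, $\Gamma_N\ge N\theta_N$ for all $N\ge2$, and $\Gamma_N/N\to1/\sqrt{2e}$. For $\theta\in(0,1]$, the number of non-overlapping ellipsoids of volume at least $\theta V_1(C)$ in $C$ is bounded over all dimensions and convex containers if and only if $\theta>1/\sqrt{2e}$.*

*Proof* Theorem 4(ii) gives $\Gamma_N\ge N\theta_N>N\theta^*$. Since $2\theta_2=\sqrt2$, Theorem 2 yields $\Gamma_2=\sqrt2$. Theorem 3 gives $\Gamma_N\le K(\theta)+N\theta$ for every $\theta\in(\theta^*,1]$, which proves the limit. The last statement follows from Theorem 3 and from Theorem 4(ii), as $\theta_N>\theta^*$ for every $N$. □

The change from bounded to exponential size at $\theta^*$ resembles the behavior of spherical codes when the minimal angle passes through $\pi/2$ (cf. Rankin 1955).

## 6 Conclusions and future research

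We have compared multi-body design centering for ellipsoids in a convex container with the corresponding one-body problem. Over all dimensions, the supremum of the gain factor is $\sqrt2$ for two designs, and it is asymptotic to $N/\sqrt{2e}$ for $N$ designs. In both cases simplices of growing dimension show that the constants cannot be improved.

Three questions are left open:

(1) We conjecture that $\Gamma_N=N\theta_N$ for every $N\ge2$. We have proved this for $N=2$, and to leading order as $N\to\infty$. The conjecture would allow $K(\theta)=O(1/(\theta-\theta^*))$, far below the bound obtained from Ramsey's theorem.

(2) The restriction (6) on the weights is used only in Lemma 4, whereas the examples in Theorem 4(i) exist for all weights. We do not know whether Theorem 1 holds without it.

(3) Cutting problems call for the best constants in fixed dimension. For two designs in $\mathbb R^3$, Example 1 and Theorem 2 place the constant between $3\sqrt3/4$ and $\sqrt2$. It would be interesting to know whether the tetrahedron is extremal.
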